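\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\AVC}{AVC}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Tight Bounds on the Adversarial VC-dimension of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Small perturbations of a test input can change the prediction of a neural network. The amount of data needed to make adversarial training reliable is governed by the adversarial VC-dimension. Qi and Wilder stated that for sign networks with $|E|$ weights this dimension is $O(|E|\log|E|)$, as it is without an adversary. We show that this bound is false and find the correct one. Against an $\ell_p$ adversary, with $p$ rational or infinite, the worst case is $\Theta(|E|^2)$, and one hidden layer attains it. For $p\in\{1,2,\infty\}$ we also determine the dimension, up to absolute constants, of every fully connected sign network whose input and hidden layers have at least logarithmic width. The upper bounds count the activation patterns that the adversary can reach. The lower bounds make the adversary decode many bits from each weight. Finally, we obtain bounds for deep ReLU networks that match unless the depth is exponential in the input dimension.
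\end{abstract}

\section{Introduction}

Neural networks are increasingly used where someone has an interest in making them fail, and carefully chosen small changes to an input are often enough to do so \cite{goodfellow,carlini}. The standard defense is adversarial training, which fits the network to the worst perturbation of each training point. Whether robustness on the training set must carry over to new data is decided by the adversarial VC-dimension of Cullina et al.\ \cite{cullina}.

In this paper we compute that dimension. Our starting point is the main theorem of Qi and Wilder \cite{qi}, which asserts that an $\ell_p$ adversary leaves the classical bound $O(|E|\log|E|)$ for sign networks unchanged. We prove that the worst case is in fact $\Theta(|E|^2)$ (Theorem~\ref{thm:edges}). We also give a formula for individual fully connected architectures of any depth (Theorem~\ref{thm:formula}). For one hidden layer with $k$ neurons and $d$ inputs, both above an absolute constant, it reads
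\[
\AVC_p=\begin{cases}
\Theta\big(kd^2\log(2k/d)\big) & k\ge d,\\
\Theta(k^2d) & k<d,\ p=2,\\
\Theta\big(k^2d\log(2d/k)\big) & k<d,\ p\in\{1,\infty\}.
\end{cases}
\]
Thus even the order of growth depends on the norm. Qi and Wilder also asked about ReLU networks. For $L$ hidden layers of width $n\ge d$ we obtain $\Theta(|E|Ld\log(2n/d))$ whenever $L\le(2n/d)^d$ (Theorem~\ref{thm:relu}). All our upper bounds require $p$ to be rational or infinite. The lower bounds in Theorems~\ref{thm:edges} and~\ref{thm:relu} hold for every $p\in[1,\infty]$.

The rest of this section recalls the learning model and the earlier bounds. Section~2 treats sign networks, with the lemmas first and the theorems at the end. Section~3 treats ReLU networks.

\subsection{PAC-learning against an evasion adversary}

Examples $(x,y)\in\R^d\times\{\pm1\}$ come from an unknown distribution. At test time the adversary may replace $x$ by any point of $x+B$, where $B$ is a closed $\ell_p$ ball of positive radius about the origin and $1\le p\le\infty$. Our classes are invariant under rescaling the input, so we take the radius to be $1$. The adversarial loss of a classifier $h$ is
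\[
\loss_h(x,y)=\one[\,h(x+\delta)\ne y\text{ for some }\delta\in B\,].
\]
Its expectation is the adversarial risk. Adversarial Empirical Risk Minimization (AERM) over a class $\cH$ returns any $h\in\cH$ with the least average loss on the training sample.

\subsection{Corrupted hypotheses and composition}

The corruption of $h$ takes the value $h(x)$ at $x$ if $h$ is constant on $x+B$. Otherwise it takes a value $\bot$ that counts as an error for both labels \cite{cullina}. Its ordinary loss is therefore $\loss_h$. The \emph{adversarial VC-dimension} $\AVC_p(\cH)$ is the VC-dimension of $\{\loss_h:h\in\cH\}$.

The argument in \cite{qi} corrupts each first-layer neuron separately and multiplies growth functions. However, the corrupted neurons do not determine the corrupted network. On the real line, consider the AND of the neurons $\one[x>a]$ and $\one[x<b]$, where $a,b\in(-1,1)$. At $x=0$ both neurons are corrupted to $\bot$ for all such $a,b$, yet the adversary can make the AND fire only if $a<b$. What matters is the set of \emph{joint} patterns that the adversary can reach.

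\subsection{Earlier bounds on the adversarial VC-dimension}

Cullina et al.\ \cite{cullina} proved that halfspaces have adversarial VC-dimension $d+1$. For general classes it can be infinite even when the ordinary VC-dimension is $1$ \cite{mhs}. The closest upper bound we know that applies to networks with unrestricted weights is due to Filmus et al.\ \cite[Main Theorem 3]{filmus}, who work in the language of strategic classification. Suppose that a class with $w$ parameters on $\R^d$, and the neighborhoods, are described without quantifiers by $N$ polynomials of degree at most $D$. Their bound is $O(w^2d\log(ND))$. For sign networks, Theorem~\ref{thm:formula} gives $O_p(wd\log(2+k/d))$, where $k$ is the width of the first layer, and so saves a factor of $w=|E|$. We know of no earlier lower bound for these networks beyond their ordinary VC-dimension, which is $O(|E|\log|E|)$ for sign networks \cite{ab} and $O(|E|L\log|E|)$ for ReLU networks \cite{bhlm}.

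Two results without an adversary are close in form to ours. Kupavskii \cite{kupavskii} bounded the VC-dimension of $k$-vertex polytopes by $O(kd^2\log k)$; see \cite{trachtenberg} for a strategic version. Baldi and Vershynin \cite{baldi} showed, under a mild condition on the widths $n_t$, that the logarithm of the number of Boolean functions computed by a sign network has order $\sum_t n_{t-1}n_t\min(n_0,\dots,n_{t-1})$. Our formula has the same shape, although it measures a shattered set and not a number of functions.

Recently Montasser \cite{montasser} and Hanneke and Shaeiri \cite{hanneke} proved that \emph{improper} robust learners need only a number of samples linear in the ordinary VC-dimension. These results do not bound $\AVC_p$. We compare them with ours at the end of Section~2.

\section{Adversarial VC-dimension of Sign Networks}

\subsection{The Network and Its Parameters}

As in \cite{qi}, an architecture is a graph $(V,E)$ with layers $V_0,\dots,V_T$ and edges between consecutive layers. We assume $T\ge2$ and write
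\[
n_t=|V_t|,\qquad d=n_0,\qquad k=n_1,\qquad n_T=1.
\]
Each neuron has a bias, counted as an edge, and applies $a\mapsto\one[a>0]$ to its pre-activation. The label is $+1$ if the output neuron fires and $-1$ otherwise. The class $\cH$ is obtained by letting all weights range over $\R$. Let $w_t$ be the number of edges entering layer $t$, so that $|E|=\sum_t w_t$.

Logarithms are in base $2$, and $[n]=\{1,\dots,n\}$. From now on we count $p=\infty$ as rational. Constants in upper bounds on $\AVC_p$ and in their proofs may depend on $p$. All other constants are absolute, and $C_0$ is a sufficiently large one. Define
\[
\Lambda_p(d,k)=\begin{cases}
d\log(2k/d) & k\ge d,\\
k & k<d,\ p=2,\\
k\log(2d/k) & k<d,\ p\in\{1,\infty\},\\
d & k<d,\ p\notin\{1,2,\infty\},
\end{cases}
\qquad
b_t=\min\{\Lambda_p(d,k),n_1,\dots,n_{t-1}\}.
\]
In particular $b_1=\Lambda_p(d,k)$. For $t\ge2$ the number $b_t$ does not depend on $p$. We will show that each weight in layer $t$ contributes about $b_t$ to the dimension.

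We use two known counting bounds.
\begin{itemize}
\item[(A)] As $x$ ranges over $\R^d$, any $k$ fixed sign neurons produce at most $\sum_{i\le d}\binom ki\le2^{2\Lambda_p(d,k)}$ patterns. As its weights vary, a neuron with $w$ incoming edges computes at most $(N+1)^w$ functions on $N$ fixed inputs. Both statements follow from Sauer's lemma \cite{ab}.
\item[(B)] For $N$ polynomials of degree at most $D\ge1$ on $\R^w$, the nonempty sign conditions have at most $(CD(1+N/w))^w$ connected components in total, where $C$ is absolute \cite{bpr}. The same number bounds the components of any set defined by a Boolean combination of these signs, and of any projection of such a set.
\end{itemize}
We also use the estimate $\sum_{i\le w}\binom Ni\le(e(1+N/w))^w$.

\subsection{Counting the Patterns an Adversary Can Reach}

The first lemma reduces counting patterns to counting components of level sets. It is a version, for nonsmooth functions, of the method of Warren \cite{warren} and of Karpinski and Macintyre \cite{km}. It lets us avoid eliminating the adversary's quantifier.

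\begin{lemma}\label{lem:count}
Let $f_1,\dots,f_N:\R^w\to\R$ be continuous and semialgebraic, and let $\gamma>0$. There is $\tau\in(0,\gamma)^N$ for which the number of vectors $(\one[f_i(\theta)\le0])_{i\in[N]}$ is at most
\[
2^w\sum_{|I|\le w}\#\{\text{connected components of }Z_I\},\qquad Z_I=\{\theta:f_i(\theta)=\tau_i\text{ for all }i\in I\}.
\]
\end{lemma}

\begin{proof}
Choose one $\theta$ for each vector that occurs. Take every $\tau_i$ smaller than all positive values of the functions at these points. The image of $\R^w$ under any $w+1$ of the functions is semialgebraic of dimension at most $w$, and hence a null set. So we can also arrange that $Z_I=\emptyset$ whenever $|I|>w$.

For a vector $v$ that occurs, let $F_v$ be the nonempty closed set on which $f_i\le\tau_i$ if $v_i=1$ and $f_i\ge\tau_i$ if $v_i=0$. Choose $\theta\in F_v$ with $I=\{i:f_i(\theta)=\tau_i\}$ maximal, and let $Z$ be its component in $Z_I$. By maximality, the inequalities with $i\notin I$ are strict throughout $Z\cap F_v$. Thus $Z\cap F_v$ is open and closed in $Z$, so it equals $Z$. The pair $(I,Z)$ therefore determines $v$ outside $I$, and at most $2^w$ choices remain.
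\end{proof}

We apply this to functions that test whether a polyhedron meets $B$. A \emph{gap function} with $K$ rows and degree $D$ is
\[
f(\theta)=\min_{\delta\in B}\ \max_{j\in[K]}\ \big(A(\theta)\delta+u(\theta)\big)_j,
\]
where the entries of $A(\theta)\in\R^{K\times d}$ and $u(\theta)\in\R^K$ are polynomials of degree at most $D$ in $\theta\in\R^w$. It is continuous, and it is semialgebraic when $p$ is rational.

\begin{lemma}\label{lem:level}
Let $p$ be rational. A subset of $\R^w$ defined by at most $w$ equations $f_i=\tau_i$, where the $f_i$ are gap functions with $K$ rows and degree $D\ge1$, has at most $(2D)^{O(w\Lambda_p(d,K))}$ connected components.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_p(d,K)$. Let $q$ be the exponent dual to $p$, and let $\Delta$ be the probability simplex in $\R^K$. The minimax theorem gives
\begin{equation}\label{eq:dual}
f=\max_{\lambda\in\Delta}\big(\lambda\cdot u-\|A^\top\lambda\|_q\big).
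\end{equation}
Hence $f(\theta)=\tau$ if and only if there are $\delta$ and $\lambda$ with
\begin{equation}\label{eq:cert}
\|\delta\|_p\le1,\qquad A\delta+u\le\tau\one,\qquad\lambda\in\Delta,\qquad\|A^\top\lambda\|_q\le\lambda\cdot u-\tau.
\end{equation}
For positive integers $a,b$, the condition $\|v\|_{a/b}\le\rho$ holds if and only if there are $y_0,y_1,\ldots\ge0$ with $y_0^b=\rho$, $-y_i^b\le v_i\le y_i^b$ and $\sum_{i\ge1}y_i^a\le y_0^a$. A bound on $\|v\|_\infty$ needs no new variables. In the first three cases we write \eqref{eq:cert} for each equation, with its own auxiliary variables, and apply (B) to the projection onto $\theta$.

\emph{Case 1: $K\ge d$ or $p\notin\{1,2,\infty\}$.} By Carath\'eodory's theorem for the point $(A^\top\lambda,\lambda\cdot u)\in\R^{d+1}$, we may take $\lambda$ with at most $d+2$ nonzero entries. There are $(2+K/d)^{O(wd)}$ ways to choose all the supports. Each choice gives $O(w(d+K))$ conditions of degree $O(D)$ in $O(wd)$ variables. The total number of components is at most $(D(2+K/d))^{O(wd)}$, which is within the claim.

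\emph{Case 2: $K<d$ and $p=2$.} After projecting $\delta$ onto the row space of $A$, we may write $\delta=A^\top\mu$ with $\mu\in\R^K$. We square the two norm bounds and add the condition $\lambda\cdot u\ge\tau$. This gives $O(wK)$ conditions of degree $O(D)$ in $O(wK)$ variables, and so $(2D)^{O(wK)}$ components.

\emph{Case 3: $K<d$ and $p=1$.} The point $A\delta\in\R^K$ lies in the convex hull of the columns of $A$ and their negatives. So we may take $\delta$ with at most $K+1$ nonzero entries. There are $(2d/K)^{O(wK)}$ ways to choose the supports. Since $q=\infty$, each choice gives $O(wd)$ conditions of degree $O(D)$ in $O(wK)$ variables. The total is $(2Dd/K)^{O(wK)}$.

\emph{Case 4: $K<d$ and $p=\infty$.} Here $q=1$, and the objective in \eqref{eq:dual} is linear on each cell into which the hyperplanes $(A^\top\lambda)_i=0$ cut $\Delta$. Its maximum is attained at a vertex of a cell. Such a vertex is the unique solution of $\sum_j\lambda_j=1$ together with $K-1$ of the $d+K$ equations $(A^\top\lambda)_i=0$, $\lambda_j=0$. By Cramer's rule these $\binom{d+K}{K-1}=2^{O(\Lambda)}$ candidates are rational functions of $\theta$ of degree $O(KD)$.

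For every equation and candidate, fix the sign of the denominator and the signs of the numerators of all $\lambda_j$ and $(A^\top\lambda)_i$. This involves $w2^{O(\Lambda)}$ polynomials, so (B) leaves $(2D)^{O(w\Lambda)}$ possibilities. For each of them we know which candidates exist and lie in $\Delta$, and the objective at each such candidate is a fixed rational function of degree $O(KD)$. The equations $f_i=\tau_i$ then depend only on the signs of $w2^{O(\Lambda)}$ further polynomials of degree $O(KD)$. Applying (B) to the old and new polynomials together, and summing over the possibilities, gives the claim.
\end{proof}

We can now bound the dimension of any layered architecture.

\begin{lemma}\label{lem:upper}
For rational $p$, we have $\AVC_p(\cH)=O\big(\sum_{t=1}^Tw_tb_t\big)$.
\end{lemma}

\begin{proof}
Let $(x_1,y_1),\dots,(x_m,y_m)$ be shattered, and put $\Lambda=\Lambda_p(d,k)$. For first-layer weights $\theta\in\R^{w_1}$, let $R_i(\theta)\subseteq\{0,1\}^k$ be the set of first-layer patterns on $x_i+B$. We first count the tuples $(R_1,\dots,R_m)$.

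Choose a representative $\theta$ for each tuple. For each $i$ and each $\pi\in R_i(\theta)$, choose a point of $x_i+B$ that produces $\pi$. Let $\gamma>0$ be smaller than every positive pre-activation arising from these finitely many choices. Write $g_j$ for the pre-activation of neuron $j$, and set $g_{j,0}=g_j$ and $g_{j,1}=\gamma-g_j$. At a representative $\theta$, we have $\pi\in R_i(\theta)$ if and only if the $k$ convex sets
\[
\{\delta\in B:g_{j,\pi_j}(x_i+\delta)\le0\},\qquad j\in[k],
\]
have a common point. By Helly's theorem this holds if and only if every $K=\min(k,d+1)$ of them do. Each of the latter conditions has the form $f(\theta)\le0$ for a gap function with $K$ rows and degree $1$. There are $m\binom kK2^K\le m2^{O(\Lambda)}$ such functions, and $\Lambda_p(d,K)\le\Lambda$. By Lemmas~\ref{lem:count} and~\ref{lem:level}, the number of tuples is at most
\[
(1+m/w_1)^{w_1}\,2^{O(w_1\Lambda)}.
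\]

Fix a tuple, and let $R=\bigcup_iR_i$. By (A), $|R|\le2^{2\Lambda}$. Once the outputs of layers $2,\dots,t-1$ on $R$ are fixed, layer $t$ receives at most $\min(|R|,2^{n_1},\dots,2^{n_{t-1}})\le2^{2b_t}$ distinct inputs. By (A) it computes at most $2^{3w_tb_t}$ functions on them. The tuple and these functions determine all $m$ losses. Therefore
\[
m\le w_1\log(1+m/w_1)+O\Big(\sum_tw_tb_t\Big).
\]
The lemma follows because $\log(1+z)\le1+z/2$ for $z\ge0$.
\end{proof}

\subsection{Networks with One Hidden Layer}

Storing many bits in one weight is a classical way to prove VC lower bounds \cite{ks,bmm,bhlm}. In those constructions the network decodes the weight, one layer at a time. A sign network cannot do this, but it can check a decoding supplied by the adversary.

We split the input into \emph{query} coordinates, which name a stored bit, and \emph{witness} coordinates, which the adversary fills in. The next lemma shows that rescaling takes the query out of the adversary's control.

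\begin{lemma}\label{lem:freeze}
Let $u_1,\dots,u_m\in\R^{d'}$, let $B''$ be the unit $\ell_p$ ball of $\R^{d''}$, and let $\Psi:\R^{d''}\to\R^{d''}$ be affine. Suppose that for every $v\in\{0,1\}^m$ there is a closed set $P_v$ that meets $\{u_i\}\times\Psi(B'')$ exactly when $v_i=1$. Let $h_v(x',x'')$ be $-1$ if $(\eta x',\Psi(x''))\in P_v$ and $+1$ otherwise. For small enough $\eta>0$, the loss of $h_v$ on the example $((u_i/\eta,0),+1)$ equals $v_i$ for all $v$ and $i$.
\end{lemma}

\begin{proof}
If $v_i=1$, a perturbation of $x''$ alone reaches $P_v$. If $v_i=0$, the compact set $\{u_i\}\times\Psi(B'')$ has positive $\ell_p$ distance from $P_v$, while a perturbation moves $\eta x'$ by at most $\eta$. Take $\eta$ below all of these finitely many distances.
\end{proof}

Our check consists of linear inequalities only. It is related to polytopes with exponentially large planar shadows \cite{az} and to Yarotsky's recursive approximation of the square \cite{yarotsky}.

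Fix $s\ge1$ and put $\beta=3\cdot2^s$. A \emph{digit} is an $s$-bit integer $a\in\{0,\dots,2^s-1\}$. We encode a word $\omega$ of $r$ digits by
\[
\alpha(\omega)=\sum_{i=1}^r3\omega_i\beta^{-i}\in[0,1].
\]
Distinct words of the same length have distinct codes. For $j\in\{0,\dots,s\}$, call the pair $(a,j)$ \emph{allowed} if $j=0$ or the $j$th bit of $a$ is $1$. Define
\[
\phi(a,\zeta,j)=\Big(\frac{3a+\zeta}{\beta},\ \zeta,\ \frac{9a^2+6a\zeta}{\beta^2},\ j,\ j^2\Big),
\qquad
\Gamma=\{\phi(a,\zeta,j):(a,j)\text{ allowed},\ \zeta\in\{0,1\}\},
\]
and let $Q\subset\R^5$ be the convex hull of $\Gamma$. We have $|\Gamma|\le2^{3s}$. Counting facets and equations for the affine hull shows that $Q$ is described by at most $|\Gamma|^5+10\le2^{16s}$ linear inequalities.

\begin{lemma}\label{lem:decode}
Let $\omega$ be a word of $r$ digits, and let $j_1,\dots,j_r\in\{0,\dots,s\}$. Take real variables $\xi_0,\dots,\xi_{r-1}$ and $\chi_1,\dots,\chi_r$, and put $\xi_r=0$ and $X=\sum_i\beta^{-2(i-1)}\chi_i$. The system
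\begin{gather}
(\xi_{i-1},\xi_i,\chi_i,j_i,j_i^2)\in Q\quad\text{for all }i\in[r],\label{eq:chain}\\
\xi_0=\alpha(\omega),\qquad X\le\alpha(\omega)^2\label{eq:pin}
\end{gather}
has a solution if and only if every pair $(\omega_i,j_i)$ is allowed. In that case it has a solution with $X$ and all variables in $[0,1]$.
\end{lemma}

\begin{proof}
Suppose that every pair is allowed. Put $\xi_i=\sum_{i'>i}3\omega_{i'}\beta^{i-i'}$ and $\chi_i=\xi_{i-1}^2-\xi_i^2/\beta^2$, which lie in $[0,1]$. The point in \eqref{eq:chain} is then $\phi(\omega_i,\xi_i,j_i)$. It lies in $Q$ because $\phi$ is affine in $\zeta$. The sum $X$ telescopes to $\xi_0^2=\alpha(\omega)^2$.

Conversely, take a solution and fix $i$. Write the point in \eqref{eq:chain} as $\E\,\phi(a,\zeta,j)$ for a random triple with $(a,j)$ allowed and $\zeta\in\{0,1\}$. The last two coordinates force $j=j_i$ almost surely. Let $(a',\zeta')$ be an independent copy of $(a,\zeta)$. Since $a-a'$ is an integer,
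\[
\Cov(a,\zeta)=\tfrac12\E(a-a')(\zeta-\zeta')\ge-\tfrac12\E(a-a')^2=-\Var a.
\]
It follows that
\[
\beta^2\chi_i+\xi_i^2-\beta^2\xi_{i-1}^2=9\Var a+6\Cov(a,\zeta)\ge3\Var a.
\]
Multiply by $\beta^{-2i}$ and sum over $i$. The left sides add up to $X-\xi_0^2\le0$, so for each $i$ the digit $a$ is almost surely a constant $a_i$. Then $\xi_{i-1}=(3a_i+\xi_i)/\beta$ for all $i$, and hence $\xi_0=\alpha(a_1,\dots,a_r)$. Thus $a_i=\omega_i$, and $(\omega_i,j_i)$ is allowed.
\end{proof}

The word enters only through the two numbers in \eqref{eq:pin}. A whole table of words can therefore share one copy of \eqref{eq:chain}.

\begin{lemma}\label{lem:table}
Let $M,N,r,s\ge1$ be integers. There is an architecture with one hidden layer and $\AVC_p\ge MNrs$ of each of the following kinds.
\begin{enumerate}
\item[(a)] For any $p\in[1,\infty]$: it has $M+4r+2$ inputs, at most $3N+r2^{16s}$ hidden neurons, and $O(N(M+r)+r2^{16s})$ edges.
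\item[(b)] For $p\in\{1,\infty\}$: it has at most $M+2r+2+r2^{3s}$ inputs and at most $3N+8r$ hidden neurons.
\end{enumerate}
\end{lemma}

\begin{proof}
View a vector of $MNrs$ bits as an $M\times N$ table of words $\omega^{\mu\nu}$, each of $r$ digits. The query for bit $j$ of digit $i$ of the word $\omega^{\mu\nu}$ is
\[
(o,\ \nu,\nu^2,\ j_1,j_1^2,\dots,j_r,j_r^2)\in\R^{M+2+2r}.
\]
Here $o$ is the $\mu$th unit vector of $\R^M$, $j_i=j$, and $j_{i'}=0$ for $i'\ne i$. The squares are separate coordinates, so all the conditions below are linear.

(a) The witness is $(\xi,\chi)\in\R^{2r}$. Let $P$ be the polyhedron defined by \eqref{eq:chain} and, for every $\nu'\in[N]$, by the three inequalities
\begin{equation}\label{eq:table}
\pm\Big(\xi_0-\sum_{\mu'}\alpha(\omega^{\mu'\nu'})\,o_{\mu'}\Big)\le\nu^2-2\nu'\nu+\nu'^2,
\qquad
X-\sum_{\mu'}\alpha(\omega^{\mu'\nu'})^2\,o_{\mu'}\le\nu^2-2\nu'\nu+\nu'^2 .
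\end{equation}
At a query, the inequalities with $\nu'=\nu$ are exactly \eqref{eq:pin} for $\omega^{\mu\nu}$. The others have right side at least $1$, so they hold whenever $\xi_0,X\in[0,1]$. By Lemma~\ref{lem:decode}, a witness exists if and only if the queried bit is $1$, and it can then be taken in $[0,1]^{2r}$.

Apply Lemma~\ref{lem:freeze} with $\Psi(x'')=2rx''$, for which $\Psi(B'')\supseteq[0,1]^{2r}$. The resulting classifiers are networks in which each hidden neuron detects the violation of one inequality and the output neuron is an OR. Each inequality from \eqref{eq:chain} involves at most five inputs, and each from \eqref{eq:table} involves $O(M+r)$. This gives the stated size.

(b) Here the ball does the work of the facets of $Q$. The witness is $\lambda=(\lambda_{i,g})_{i\in[r],\,g\in\Gamma}$. Put $y_i=\sum_g\lambda_{i,g}\,g$, and define $\xi_{i-1}$ and $\chi_i$ to be the first and third coordinates of $y_i$. Keep \eqref{eq:table}. Replace \eqref{eq:chain} by four equations for each $i$: we require that $\sum_g\lambda_{i,g}=1$, and that the second, fourth and fifth coordinates of $y_i$ equal $\xi_i$, $j_i$ and $j_i^2$. This makes $3N+8r$ inequalities in all. If we also knew that $\lambda\ge0$, the new system would be solvable exactly when the old one is.

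For $p=\infty$, take $\Psi(x'')=\one+x''$. Then $\Psi(B'')$ consists of the vectors with entries in $[0,2]$. For $p=1$, take $\Psi(x'')=rx''$. Any solution in $\Psi(B'')$ then has $\|\lambda\|_1\le r=\sum_{i,g}\lambda_{i,g}$, which forces $\lambda\ge0$. In both cases the solutions in $\Psi(B'')$ are exactly the nonnegative solutions, and Lemma~\ref{lem:freeze} applies.
\end{proof}

\subsection{Networks with Several Hidden Layers}

The later layers see only bits. They can store an integer in each weight and compare it with an integer guessed by the adversary. We keep one table in every layer and select among the tables by an address, in the spirit of the multiplexing and stacking of \cite{baldi}.

\begin{lemma}\label{lem:deep}
Let the architecture be fully connected, with $T\ge3$, $d,k\ge C_0$ and $b_T\ge C_0\log|E|$. For every $p\in[1,\infty]$, we have $\AVC_p(\cH)=\Omega\big(\sum_{t=2}^{T-1}w_tb_t\big)$.
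\end{lemma}

\begin{proof}
Put $M_t=\lfloor n_t/8\rfloor$ and $m_t=\lfloor b_t/100\rfloor$. The $m_t$ are nonincreasing. For $2\le t\le T-1$, take an arbitrary $M_{t-1}\times M_t$ table of $m_t$-bit integers $\omega^t_{\mu\nu}$. We construct one example for each bit of each table, independent of the entries, and a network whose loss on that example equals that bit. This suffices, since $M_{t-1}M_tm_t=\Omega(w_tb_t)$.

\emph{The first layer.} A left-continuous, vector-valued step function of one input with $J$ jumps is an affine function of $J$ first-layer neurons. Layer $2$ can therefore use its values as if they were outputs of layer $1$. Let $n_*=\min(d,k)$, $r=\lfloor n_*/16\rfloor$ and $s=1+\lfloor\frac12\log(k/n_*)\rfloor$. Then
\[
r4^s\le k/4,\qquad rs\ge\Lambda_2(d,k)/96\ge m_2\ge3\lceil\log|E|\rceil.
\]
Call the interval $[3j-1,3j+1]$ window $j$. A coordinate set to $3j$ stays in window $j$ under every perturbation. We use three groups of inputs.
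\begin{enumerate}
\item To each of $r$ inputs, apply a step function with values in $\{0,1\}^s$. On window $j\in\{0,\dots,s\}$ it takes only values $a$ with $(a,j)$ allowed, and it takes all of them within distance $1/r$ of $3j$. This needs at most $(s+1)2^s\le4^s$ jumps. Together these functions give a string $z\in\{0,1\}^{rs}$. Set the $i$th of these inputs to $3j$, where $j\ge1$, and the others to $0$. The adversary can then produce exactly the strings $z$ that have a $1$ in position $(i-1)s+j$.
\item To each of $r$ further inputs, apply a step function that equals the binary expansion of $a$ on window $a$, for $0\le a<2^s$. This gives $rs$ bits that the adversary cannot change. We use $3\lceil\log|E|\rceil$ of them to hold an address $(t,\mu,\nu)$.
\item To one more input, apply a step function that equals the $\mu$th unit vector of $\R^{M_1}$ on window $\mu\in[M_1]$. Call its value $o^1$.
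\end{enumerate}
This uses $2r+1\le d$ inputs and at most $k/4+k/4+k/8\le k$ neurons.

\emph{The later layers.} Let $Z_t$ be the integer formed by the first $m_t$ bits of $z$. For $2\le t'\le T-1$, layer $t'$ contains the following neurons.
\begin{enumerate}
\item Copies of the address bits and of the first $m_{t'+1}$ bits of $z$.
\item The neurons $o^{t'}_{\mu'}=\one[\mu=\mu']$ for $\mu'\in[M_{t'}]$, computed from the address.
\item For each $\nu'\in[M_{t'}]$, the two comparison neurons
\[
\one\Big[\pm\Big(Z_{t'}-\sum_{\mu'}\omega^{t'}_{\mu'\nu'}\,o^{t'-1}_{\mu'}\Big)-2^{m_{t'}}H_{t'\nu'}>0\Big].
\]
Here $H_{t'\nu'}$ is the Hamming distance between the encodings of $(t,\nu)$ and $(t',\nu')$, which is affine in the address bits.
\item An alarm neuron, which is the OR of the comparison and alarm neurons of the previous layer, if there are any.
\end{enumerate}
Their number is at most $3\lceil\log|E|\rceil+n_{t'}/100+3n_{t'}/8+1\le n_{t'}$. The output neuron is a last alarm neuron.

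\emph{The examples.} For a given bit of $\omega^t_{\mu\nu}$, set the first group of inputs to force the corresponding bit of $z$ to be $1$. Set the address to $(t,\mu,\nu)$. Set the last input to $3\mu$ if $t=2$, and to $3$ otherwise. The label is $+1$. Comparison neurons with $(t',\nu')\ne(t,\nu)$ never fire, so the output is $-1$ exactly when $Z_t=\omega^t_{\mu\nu}$. The adversary can achieve this if and only if the given bit is $1$.
\end{proof}

\subsection{The Dimension and the Sample Complexity}

The preceding lemmas combine into our main theorem.

\begin{theorem}\label{thm:formula}
For every layered sign network and every rational $p\in[1,\infty]$,
\[
\AVC_p(\cH)=O_p\Big(\sum_{t=1}^Tw_t\,\min\{\Lambda_p(d,k),n_1,\dots,n_{t-1}\}\Big).
\]
Suppose that the network is fully connected, that $d,k\ge C_0$, and that either $T=2$ or $b_T\ge C_0\log|E|$. Then the matching lower bound holds, with an absolute constant, for $p\in\{1,2,\infty\}$. If $k\ge d$, it holds for every $p\in[1,\infty]$.
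\end{theorem}

Since $\Lambda_p(d,k)\ge\min(d,k)$, the size conditions hold whenever $n_0,\dots,n_{T-1}\ge C_0\log|E|$.

\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. For the lower bound, Lemma~\ref{lem:deep} accounts for the terms with $2\le t\le T-1$, and $w_Tb_T\le w_{T-1}b_{T-1}$. It remains to prove that $\AVC_p(\cH)=\Omega(dk\Lambda_p(d,k))$.

A smaller network with one hidden layer embeds in ours: give unused inputs and neurons zero weights, and copy the output through the remaining layers. Let $n_*=\min(d,k)$, and use Lemma~\ref{lem:table} with
\[
M=\lfloor d/4\rfloor,\qquad N=\lfloor k/6\rfloor,\qquad r=\lfloor2^{-17}n_*\rfloor.
\]
If $k\ge d$ or $p=2$, use part (a) with $s=1+\lfloor\frac1{16}\log(k/n_*)\rfloor$, so that $r2^{16s}\le k/2$. If $k<d$ and $p\in\{1,\infty\}$, use part (b) with $s=1+\lfloor\frac1{16}\log(d/k)\rfloor$, so that $r2^{3s}\le d/2$. In both cases there are at most $d$ inputs and $k$ hidden neurons, and $rs=\Omega(\Lambda_p(d,k))$.
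\end{proof}

In terms of the number of edges, the statement that replaces the theorem of \cite{qi} is the following.

\begin{theorem}\label{thm:edges}
Let $p\in[1,\infty]$ be rational and let $C_0\le d\le W$. Among layered sign architectures with $d$ inputs and at most $W$ edges, the largest adversarial VC-dimension is
\[
\Theta_p\big(Wd\log(2W/d)\big).
\]
With no restriction on the number of inputs, it is $\Theta_p(W^2)$. Both lower bounds hold for every $p\in[1,\infty]$, with absolute constants and with one hidden layer followed by a fixed OR.
\end{theorem}

\begin{proof}
Since $k\le W$, we have $\Lambda_p(d,k)\le2d\log(2W/d)$, and Lemma~\ref{lem:upper} gives the first upper bound. Inputs with no edge can be deleted, because a coordinate projection of an $\ell_p$ ball is an $\ell_p$ ball. So we may always assume $d\le W$, and then $d\log(2W/d)\le2W$ gives the second.

For the lower bounds, use Lemma~\ref{lem:table}(a) with $M=r=\lfloor cd\rfloor$, $N=\lfloor W/d\rfloor$ and $s=1+\lfloor\frac1{16}\log(W/d)\rfloor$. For a small absolute constant $c>0$ there are at most $d$ inputs and at most $W$ edges, and $MNrs=\Omega(Wd\log(2W/d))$. The choice $d=W$ gives $\Omega(W^2)$.
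\end{proof}

These theorems also give the sample complexity of AERM with worst-case tie-breaking, at constant accuracy and confidence. Let $m=\AVC_p(\cH)$. By uniform convergence \cite{ab}, $O(m)$ samples suffice for every empirical minimizer. Conversely, take the uniform distribution on a shattered set of $m$ examples. Some network has risk $0$. Yet for every sample of size at most $m/2$, another network has loss $0$ on the sample and risk at least $1/2$.

On the architectures of Theorem~\ref{thm:edges} with $d=W$, guaranteeing that every empirical minimizer generalizes therefore takes $\Theta(|E|^2)$ samples. The improper learners of \cite{montasser,hanneke}, which take votes among many networks, need only $O(|E|\log|E|)$.

\section{Extending the Bounds to ReLU Networks}

Now let $\cH$ consist of the fully connected networks with $d$ inputs and $L\ge1$ hidden layers of width $n$, whose hidden neurons apply $a\mapsto\max(0,a)$. The output neuron is still a sign neuron. Throughout this section $n\ge d\ge C_0$ and $\Lambda=d\log(2n/d)$.

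A direct count over all activation patterns would cost a factor of $nL$ per weight. We do better by observing that most of the level sets in Lemma~\ref{lem:count} are empty.

\begin{lemma}\label{lem:reluupper}
For rational $p$, we have $\AVC_p(\cH)=O(|E|L(\Lambda+\log L))$.
\end{lemma}

\begin{proof}
Put $w=|E|$ and $U=nL+1$. A pattern $\pi\in\{0,1\}^U$ records which neurons, including the output, have positive pre-activation. Let $g^\pi_j(x;\theta)$ be the pre-activation of neuron $j$ when the activation of each hidden neuron $j'$ is replaced by multiplication by $\pi_{j'}$. It is affine in $x$ and has degree at most $L+1$ in the weights $\theta$. By induction on the layers, the network has pattern $\pi$ at $x$ if and only if $\one[g^\pi_j(x;\theta)>0]=\pi_j$ for all $j$.

Given $m$ shattered examples, let $R_i(\theta)$ be the set of patterns on $x_i+B$. The tuple $(R_1,\dots,R_m)$ determines the losses. Choose representatives and $\gamma$ as in Lemma~\ref{lem:upper}, and put $g^\pi_{j,0}=g^\pi_j$ and $g^\pi_{j,1}=\gamma-g^\pi_j$. At a representative, $\pi\in R_i(\theta)$ if and only if
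\[
f_{i,\pi}(\theta):=\min_{\delta\in B}\max_{j\in[U]}g^\pi_{j,\pi_j}(x_i+\delta;\theta)\le0.
\]
Apply Lemma~\ref{lem:count} to these gap functions, with all levels below $\gamma/2$. By Lemma~\ref{lem:level}, each $Z_I$ has at most
\[
(2L+2)^{O(wd\log(2U/d))}\le2^{O(wL\Lambda)}
\]
components. Here we used $\log(2U/d)\le\log(2n/d)+\log(2L)$ and $\log^2(2L+2)=O(L)$.

It remains to count the sets $I$ with $1\le|I|\le w$ and $Z_I\ne\emptyset$. List such a set, with repetitions, as $(i_1,\pi^1),\dots,(i_w,\pi^w)$, where $i_1\le\dots\le i_w$. The indices can be chosen in at most $\binom{m+w}{w}\le(e(1+m/w))^w$ ways. Since the levels are below $\gamma/2$, there are $\theta$ and points $z_1,\dots,z_w\in\R^d$ such that
\begin{equation}\label{eq:joint}
\pi^v_j=\one\big[g^{\pi^v}_j(z_v;\theta)>\gamma/2\big]\quad\text{for all }v\in[w],\ j\in[U].
\end{equation}

We count the sequences $(\pi^1,\dots,\pi^w)$ satisfying \eqref{eq:joint} one layer at a time, as in \cite{bmm,bhlm}. Fix their entries in the earlier layers. The entries of $\pi^v$ in the current layer are then $\one[A_v(\theta)z_v+u_v(\theta)>0]$, where $A_v$ and $u_v$ have at most $n$ rows and fixed polynomial entries of degree at most $L+1$. The signs of all minors of a matrix determine which sign vectors occur in its column space \cite[Chapter 3]{om}. We apply this to the matrices
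\[
\begin{pmatrix}A_v(\theta)&u_v(\theta)\\0&1\end{pmatrix},\qquad v\in[w].
\]
Together they have at most $w\binom{n+d+2}{d+1}=w2^{O(\Lambda)}$ minors, of degree at most $(d+1)(L+1)$. By (B) these have at most $(L2^{O(\Lambda)})^w$ sign conditions. Each sign condition determines, for every $v$, the set of possible entries of $\pi^v$ in this layer, and by (A) that set has size at most $2^{2\Lambda}$. Over all $L+1$ layers there are therefore at most $2^{O(wL(\Lambda+\log L))}$ sequences.

Altogether $2^m\le(1+m/w)^w\,2^{O(wL(\Lambda+\log L))}$, and we conclude as in Lemma~\ref{lem:upper}.
\end{proof}

For the lower bound, the adversary cuts a stored word into about $d$ pieces. The network then runs the bit extraction of \cite{bhlm} on all the pieces in parallel.

\begin{lemma}\label{lem:relulower}
For every $p\in[1,\infty]$, we have $\AVC_p(\cH)=\Omega(|E|L\Lambda)$.
\end{lemma}

\begin{proof}
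For $L=1$, the construction used in Theorem~\ref{thm:formula} applies unchanged, since a sum of ReLUs is positive exactly when one of their arguments is.

Let $L\ge2$. For a small absolute constant $c>0$, put $r=\lfloor cd\rfloor$, $M=\lfloor cn\rfloor$ and $s=1+\lfloor\frac12\log(n/d)\rfloor$. Keep the notation $\beta$ and $\alpha$ of Section~2.3. Take an arbitrary $M\times(L-1)M$ table of words $\omega^{\mu\nu}$, each made of $r$ consecutive blocks of $L$ digits. The table holds $(L-1)M^2rLs=\Omega(|E|L\Lambda)$ bits.

The query for bit $\rho\in[Ls]$ of block $i$ of $\omega^{\mu\nu}$ is $(\mu,\nu,\nu^2,\rho_1,\dots,\rho_r)$, where $\rho_i=\rho$ and the other $\rho_{i'}$ are $0$. The witness is $z\in\R^r$. This makes $2r+3\le d$ inputs.

The intervals $J_a=[3a/\beta,(3a+1)/\beta]$, one for each digit $a$, are disjoint subsets of $[0,1]$. Let $F$ be a continuous piecewise linear function with $O(2^s)$ pieces that equals $x\mapsto\beta x-3a$ on $J_a$. Put
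\[
z_{i,1}=z_i,\qquad z_{i,t+1}=F(z_{i,t}),\qquad Z=\sum_{i=1}^r\beta^{-L(i-1)}z_i.
\]
Layer $t$ computes the following continuous nonnegative penalties.
\begin{enumerate}
\item For each $i$, the distance from $z_{i,t}$ to $\bigcup_aJ_a$ if $t<L$, or to the set of left endpoints of the $J_a$ if $t=L$.
\item For each $i$, the value $G_t(z_{i,t}+2\rho_i)$. Here $G_t\ge0$ is continuous and piecewise linear with $O(s2^s)$ pieces. On $J_a+2\rho$, for integers $0\le\rho\le Ls$, it equals $1$ if $\rho=(t-1)s+j$ with $j\in[s]$ and the $j$th bit of $a$ is $0$. On the other such intervals it equals $0$.
\item If $t\ge2$, for each integer $\nu'$ with $(t-2)M<\nu'\le(t-1)M$, the two values
\[
\max\big\{0,\ \pm(Z-\psi_{\nu'}(\mu))-(\nu^2-2\nu'\nu+\nu'^2)\big\}.
\]
Here $\psi_{\nu'}$ is an affine combination of the $M$ neurons $\max(0,\mu-\mu')$, $\mu'\in[M]$, chosen so that $\psi_{\nu'}(\mu')=\alpha(\omega^{\mu'\nu'})$. These $M$ neurons lie in layer $t-1$ and are shared by all $\nu'$.
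\end{enumerate}

A continuous piecewise linear function of one variable with $J$ pieces is an affine combination of $O(J)$ ReLUs. So the penalties of layer $t$ and the numbers $z_{i,t+1}$ are affine in the outputs of $O(r4^s+M)$ neurons of that layer. Another $O(r)$ neurons carry forward the query, the number $Z$, and the sum of the earlier penalties. For small $c$ the width is at most $n$. The output neuron receives the total penalty, so the label is $-1$ exactly on the closed set where all penalties vanish.

Now fix a query. The first penalties all vanish if and only if each $z_i$ is the code of a block of $L$ digits. In that case $z\in[0,1]^r$, each $z_{i,t}$ lies in the interval of the $t$th digit of block $i$, and $Z$ is the code of the concatenated word. The third penalties then vanish if and only if this word is $\omega^{\mu\nu}$, and the second vanish if and only if its queried bit is $1$. Lemma~\ref{lem:freeze} with $\Psi(x'')=rx''$ completes the proof.
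\end{proof}

Lemmas~\ref{lem:reluupper} and~\ref{lem:relulower} together give the following result.

\begin{theorem}\label{thm:relu}
For fully connected ReLU networks with $L$ hidden layers of width $n\ge d\ge C_0$, and for rational $p\in[1,\infty]$,
\[
\Omega\big(|E|Ld\log(2n/d)\big)\le\AVC_p(\cH)\le O_p\big(|E|L\,(d\log(2n/d)+\log L)\big).
\]
The two bounds match when $L\le(2n/d)^d$. The lower bound holds for every $p\in[1,\infty]$.
\end{theorem}

\section{Conclusion}

An evasion adversary raises the worst-case VC-dimension of sign networks from $O(|E|\log|E|)$ to $\Theta(|E|^2)$. In fully connected sign and ReLU networks of width $n\ge d$, in the ranges covered by our theorems, it replaces the factor $\log|E|$ of the classical bounds by $d\log(2n/d)$. The reason is that the adversary searches over exponentially many activation patterns, and so reads information from the weights that a single forward pass cannot.

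Several questions remain. We have no matching upper bound for irrational $p$. For $p\notin\{1,2,\infty\}$ we do not determine the dimension of an individual network whose first layer is much narrower than its input. Our sample lower bound concerns AERM with worst-case tie-breaking, and we do not know whether every proper learner needs as many samples. Finally, sigmoid and tanh activations, which were also proposed in \cite{qi}, lie outside the semialgebraic methods used here.

\end{document}
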